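# Saturation of Outbreak Data for Vaccine Allocation in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the time series of one uncontrolled outbreak can contribute to data-driven vaccine allocation. The setting is the nonlinear mean-field SIS model in discrete time, on a connected undirected network with $n$ nodes. We assume that the largest recovery rate and the largest weighted degree sum to at most $1-\kappa$, and that every node starts with prevalence at least $\eta$. Constants depend only on $\kappa>0$. We prove a speed limit: after $O(\log(2/\eta))$ steps, the relative change of any prevalence $p_i$ at time $t$ is $O(t^{-1}\log(2n/(\eta p_i)))$. We then show that the first $T$ states lie entrywise within $\zeta$ of a subspace of dimension $O(L^4\log(1/\zeta))$, where $L=\log(2nT/\eta)$. Consequently, one schedule of $O(L^4\log^2(1/\zeta))$ sampling times serves all such networks, sensor sets, costs and budgets. At tolerance $\zeta$, it certifies a worst-case decay rate at least as good as the complete series does at tolerance $2\zeta$. No spectral gap, sparsity or low-rank structure is assumed. For directed networks, both the numerical rank and the required number of sampling times can be of order $n$.

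## I. Introduction

Networked susceptible-infected-susceptible (SIS) models [2], [3] relate the fate of an epidemic to the spectral radius of a nonnegative matrix. When the contact rates are known, convex optimization finds the best use of a vaccination budget [4]. In practice the rates are uncertain, and the main evidence about them is the outbreak itself.

Our starting point is the work of Han, Preciado, Nowzari and Pappas [1], who optimize against all networks that agree with an observed time series. The same viewpoint underlies the later theory of data informativity [5]. On a network of 100 airports, they found that the certified decay rate stopped improving after about 30 observations, well below the dimension of the system. They reported this as a main finding, supported by simulation. It raises a general question: how many observations of one outbreak can matter?

Related evidence comes from network reconstruction. Prasse and Van Mieghem [6], [7] observed that SIS trajectories have a small numerical rank that barely depends on the network size. Keliger and Horváth [8] proved that, in large networks, prediction from a finite time sample is robust while reconstruction is ill-conditioned. For *linear* symmetric dynamics, a rank bound logarithmic in the horizon follows from Beckermann and Townsend [9]. To our knowledge, no bound polylogarithmic in both size and horizon was known for the nonlinear model. The obstacle is that nonlinear epidemics form sharp fronts, and a front that visits the nodes one by one keeps producing new data. Stochastic infection records, from which a graph can be learned [10], are a different kind of data and are not considered here.

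We answer the question for undirected networks with suitably bounded per-step rates and positive initial prevalence (Assumption 1). The key result, Theorem 6, shows that late changes must be slow. It resembles the Li–Yau inequality [11], whose graph version requires a curvature condition [12], and the time-derivative estimates for linear heat kernels in [13]. Our inequality is nonlinear and needs no geometric condition. We extend it to differences of every order (Theorem 7) and obtain a polylogarithmic rank bound (Corollary 8). It follows that polylogarithmically many snapshots determine the uncertainty set, up to a factor of two in the tolerance (Theorem 10). They carry too little information to identify a dense network (Corollary 11). The rank bound and the sampling theorem both fail on directed paths (Proposition 12).

Section II introduces the model and the problem. Section III presents the results, and Section IV gives examples showing their limits. The two longer proofs are in the Appendix.

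## II. Preliminaries & Problem Definition

Inequalities, absolute values and positive parts $(\cdot)_+$ of vectors and matrices are entrywise. So are products, quotients and powers of vectors. We write $\nabla f(t)=f(t)-f(t-1)$, and $[0,T]$ denotes a set of integers.

### A. Graph-Theoretic Nomenclature

A network on $n\ge2$ nodes is a nonnegative matrix $B=[\beta_{ij}]$ with zero diagonal. It is *undirected* if $B$ is symmetric. The weighted degree of node $i$ is $d_i=\sum_j\beta_{ij}$. We denote the spectral radius by $\rho$. We use the Perron–Frobenius theorem, including the fact that $A\ge0$, $v>0$ and $Av\le\lambda v$ imply $\rho(A)\le\lambda$.

### B. SIS Model in Undirected Networks

As in [1], the prevalences obey $p(t+1)=F(p(t))$, where

$$F_i(p)=(1-\delta_i)p_i+(1-p_i)q_i(p),\qquad q_i(p)=1-\prod_j(1-\beta_{ij}p_j), \tag{1}$$

and $\delta_i\ge0$ is the natural recovery rate.

**Assumption 1.** The network is undirected and connected, and for some $\kappa,\eta\in(0,1]$,

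$$\max_i\delta_i+\max_i d_i\le1-\kappa,\qquad p(0)\in[\eta,1]^n .$$

This assumption is in force except in Section IV-B. The letters $C,c$, with or without subscripts, denote positive constants depending only on $\kappa$. Those without subscripts may change from line to line.

The first condition asks for a short enough time step. The second is mild because $\eta$ will enter our sampling bounds only through $\log(1/\eta)$. For example, consider an outbreak seeded at one node with prevalence $s$, in a network of diameter $D$ whose edge weights are at least $\beta_{\min}$. After $D$ steps it satisfies the condition with $\eta=s\min(\kappa,\beta_{\min})^D$.

For $p\in(0,1]^n$, let $J(p)$ be the Jacobian of $F$, and define

$$x_i=(Bp)_i,\qquad b_i=\frac{q_i}{x_i},\qquad A(p)=\operatorname{diag}(1-\delta-q)+\operatorname{diag}(b)B .$$

The matrix $A(p)$ is self-adjoint for the inner product $\langle u,v\rangle_p=\sum_i u_iv_i/b_i$, and $A(p)p=F(p)$.

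**Lemma 2.** *For $p,p'\in(0,1]^n$:*

*(a) $\kappa\le1-x_i\le b_i\le1$, $A_{ii}\ge\kappa$, and $0\le J\le A$. Both $J(p)$ and $A(p)$ are nonincreasing in $p$, as is $b$.*

*(b) $J(p)p\le F(p)-p\,q(p)$.*

*(c) For $R\ge1$, $\;(F(p')-RF(p))_+\le J(p)(p'-Rp)_+$.*

*Proof.* Let $\pi_{ij}=\prod_{l\ne j}(1-\beta_{il}p_l)\ge1-x_i$. Order the indices with $j$ last. Then

$$x_i\ge q_i=\sum_l\beta_{il}p_l\prod_{l'<l}(1-\beta_{il'}p_{l'})\ge x_i\pi_{ij}.$$

Hence $\pi_{ij}\le b_i\le1$ and $\partial b_i/\partial p_j=\beta_{ij}(\pi_{ij}-b_i)/x_i\le0$. Moreover, $J_{ii}=A_{ii}=1-\delta_i-q_i$, and $J_{ij}=(1-p_i)\beta_{ij}\pi_{ij}$ for $j\ne i$. These formulas give (a) and (b). Since $J$ is nonnegative and nonincreasing,

$$F(p')\le F(p+(p'-p)_+)\le F(p)+J(p)(p'-p)_+ .$$

Now use $(p'-p)_+\le(R-1)p+(p'-Rp)_+$ and (b) to get (c). ∎

In particular, $F$ is order preserving, and $F(\theta p)\ge\theta F(p)$ for $0<\theta\le1$.

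### C. Problem Formulation

The recovery rates are known. Prior knowledge is any family $\mathcal P$ of pairs $(B',p'(0))$ that satisfy Assumption 1 and include the true pair. Given sensor nodes $\mathcal V_S$, sampling times $\mathcal T$ and a tolerance $\zeta$, define

$$\Delta(\mathcal T,\zeta)=\{(B',p'(0))\in\mathcal P:\ |p_i'(t)-p_i(t)|\le\zeta\ \text{ for } i\in\mathcal V_S,\ t\in\mathcal T\}.$$

Let $\mathcal A$ be any set of feasible vectors $d^c$ of complementary recovery rates. It encodes the control nodes, costs and budget. The robust allocation problem of [1], posed with a tolerance, has value

$$\rho_{\rm wor}(\mathcal T,\zeta)=\inf_{d^c\in\mathcal A}\ \sup_{\Delta(\mathcal T,\zeta)}\rho\big(B'+\operatorname{diag}(d^c)\big).$$

**Problem 3.** *Without knowing the network, find a small set $\mathcal T\subseteq[0,T]$ such that $\rho_{\rm wor}(\mathcal T,\zeta)\le\rho_{\rm wor}([0,T],2\zeta)$ for all $\mathcal P$, $\mathcal V_S$ and $\mathcal A$.*

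## III. Saturation of Outbreak Data

### A. A Speed Limit for Epidemics

We first show that the epidemic exhausts its own capacity for growth.

**Lemma 4.** *For $t\ge1$, $\rho(A(p(t)))\le\eta^{-1/t}$.*

*Proof.* Let $M=B+\operatorname{diag}(1-\delta)$. Since $A(p)\le M$, we may assume $\rho(M)>1$. A small multiple $v$ of the Perron vector of $M$ then satisfies $F(v)\ge v$, and its iterates increase to a fixed point $p^*>0$.

The trajectory $y$ starting at $\eta p^*$ is nondecreasing, and $y(t)\le\min(p^*,p(t))$. Thus $A(p(t))\le A(y(s))$ for $s\le t$, and

$$A(p(t))^t\,y(0)\le y(t)\le y(0)/\eta .$$

Since $y(0)>0$, the claim follows. ∎

**Lemma 5.** *We have $p(t+1)\ge\kappa p(t)$ for all $t$, and $p(t+1)\le Cp(t)$ for $t\ge(4/\kappa)\log(1/\eta)$.*

*Proof.* Write $\bar\delta=\max\delta_i$ and $\bar d=\max d_i$. The first claim follows from $p(t+1)\ge(1-\bar\delta)p(t)$.

Put $R=36/\kappa^2$, $u(t)=(p(t+1)-Rp(t))_+$ and $g=u^2/p$. By Lemma 2, $u_i(t+1)\le u_i(t)+b_i(Bu(t))_i$. If $u_i(t)>0$, then $p_i(t)\le p_i(t+1)/R$. Also $b_ix_i=q_i\le p_i(t+1)$. Cauchy–Schwarz therefore gives

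$$\|g(t+1)\|_\infty\le\big(\kappa/6+\sqrt{\bar d}\big)^2\|g(t)\|_\infty\le(\bar d+\kappa/2)\|g(t)\|_\infty .$$

Since $g(0)\le1/\eta$ and $p(t)\ge\eta(1-\bar\delta)^t$, we obtain $(u(t)/p(t))^2\le\eta^{-2}(1-\kappa/2)^t$. This is at most $1$ in the stated range. ∎

Symmetry improves this constant ratio to one that tends to $1$.

**Theorem 6 (Speed limit).** *Under Assumption 1, for every node $i$ and every $t\ge C\log(2/\eta)$,*

$$\max\{p_i(t-1),p_i(t+1)\}\le\Big(1+\frac Ct\log\frac{2n}{\eta\,p_i(t)}\Big)p_i(t).$$

*Proof.* See Appendix B. ∎

Apply the theorem at $t$ and $t+1$, and use $p\log(1/p)\le p\log(1/\nu)+\nu$. For every $\nu\in(0,1]$ and the same range of $t$, this gives

$$|p_i(t+1)-p_i(t)|\le\frac Ct\log\Big(\frac{2n}{\eta\nu}\Big)\,(p_i(t)+\nu). \tag{2}$$

*Remark.* Multiply all rates by a step size and let it tend to zero. This yields $|\dot p_i|\le Ct^{-1}p_i\log(2n/(\eta p_i))$ for the continuous-time model $\dot p=(1-p)Bp-\delta p$. The bound holds for all $t>0$ on every connected undirected network, with an absolute constant and no restriction on the rates.

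### B. Numerical Rank of an Outbreak

**Theorem 7.** *Under Assumption 1, for all integers $1\le k\le t$,*

$$\|\nabla^kp(t)\|_\infty\le\Big(\frac{C_0\,k\log^3(2nt/\eta)}{t}\Big)^k .$$

*Proof.* See Appendix C. ∎

For a horizon $T\ge1$, put $L=\log(2nT/\eta)$.

**Corollary 8.** *There is a partition of $[0,T]$ into $m\le CL^4$ intervals, depending only on $n,T,\eta,\kappa$, with the following property. Under Assumption 1, for every $K\ge0$, each $p_i$ is within $2^{-K}$ of a polynomial of degree at most $K$ on each interval. Hence the matrix $[p(0)\ \cdots\ p(T)]$ is entrywise within $2^{-K}$ of a matrix of rank at most $m(K+1)$.*

*Proof.* Newton's formula reads

$$p(t-j)=\sum_{k=0}^j(-1)^k\binom jk\nabla^kp(t).$$

Suppose $j\le t/(2eC_0L^3)$, where we take $C_0\ge1$. Since $\binom jk\le(ej/k)^k$, the $k$th term is at most $2^{-k}$ in absolute value. Truncation at $k=K$ gives a polynomial in $j$ with error at most $2^{-K}$.

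Construct such intervals backwards from $T$. Each reduces the right endpoint by a factor of at most $1-1/(2eC_0L^3)$, so $O(L^3\log(2T))$ intervals suffice. ∎

If recovery rates are bounded below, a polynomial horizon captures the whole future.

**Proposition 9.** *Suppose also that $\delta_i\ge\delta_{\min}>0$ for all $i$. For $t'\ge t\ge C\log(2/\eta)$,*

$$\|p(t')-p(t)\|_\infty^3\le\frac{Cn\log(2n/\eta)}{\eta\,\delta_{\min}\,t}.$$

*Proof.* We adapt the uniqueness argument of Brezis and Oswald [14]. Let $0<v\le u\le1$ and $H(p)=F(p)-p$. Symmetry and the AM–GM inequality give

$$\sum_i(u_i^2-v_i^2)\Big(\frac{(Bu)_i}{u_i}-\frac{(Bv)_i}{v_i}\Big)\le0 .$$

Here $(Bp)_i/p_i=(\delta_i+q_i+H_i/p_i)/b_i$, and $1/b_i\in[1,1/\kappa]$ is nondecreasing in $p$. Therefore

$$\sum_i(u_i^2-v_i^2)(q_i(u)-q_i(v))\le CE,\qquad E=\sum_i\Big[(-H_i(u))_++\frac{u_i^2}{v_i}H_i(v)_+\Big].$$

The identity $\delta p=(1-p)q-H$ gives $\delta(u-v)\le q(u)-q(v)+(-H(u))_++H(v)_+$. Multiplying by $u^2-v^2$ and summing, we get $\delta_{\min}\|u-v\|_\infty^3\le CE$.

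Let $\bar p$ be the trajectory starting at the all-ones vector. It is nonincreasing, and $\eta\bar p\le p\le\bar p$. Apply the last bound to the pairs $(\bar p(t),p(t))$, $(\bar p(t'),p(t'))$ and $(\bar p(t),\bar p(t'))$. In the third pair $H(v)_+=0$. In each case, (2) with $\nu=1$ gives $E\le Cn\log(2n/\eta)/(\eta t)$. The triangle inequality finishes the proof. ∎

### C. Data-Coherent Networks and Robust Allocation

We can now solve Problem 3.

**Theorem 10.** *For $\zeta\in(0,1/2]$, there is a set $\mathcal T\subseteq[0,T]$, depending only on $n,T,\eta,\kappa,\zeta$, with*

$$|\mathcal T|\le CL^4\log^2(1/\zeta)$$

*and the following property. If two outbreaks satisfy Assumption 1 and differ at node $i$ by at most $\zeta$ on $\mathcal T$, then they differ at that node by at most $2\zeta$ on $[0,T]$. Consequently, for all $\mathcal P$, $\mathcal V_S$ and $\mathcal A$,*

$$\Delta([0,T],\zeta)\subseteq\Delta(\mathcal T,\zeta)\subseteq\Delta([0,T],2\zeta),$$

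$$\rho_{\rm wor}([0,T],\zeta)\le\rho_{\rm wor}(\mathcal T,\zeta)\le\rho_{\rm wor}([0,T],2\zeta).$$

*If all recovery rates are at least $\delta_{\min}>0$, the same holds for $T=\infty$, with $L=\log(2n/(\eta\zeta\delta_{\min}))$ and $\mathcal T$ also depending on $\delta_{\min}$.*

*Proof.* Take $K=\lceil\log_2(7/\zeta)\rceil$, and consider an interval of Corollary 8 whose endpoints are at distance $N$. If $N<4K^2$, sample all its points. Otherwise sample $O(K^2)$ points, including both endpoints, with gaps at most $N/(4K^2)$.

In the second case, the difference of the two records is within $2\zeta/7$ of a polynomial $P$ of degree at most $K$. Markov's inequality on the real interval states that $\|P'\|_\infty\le2K^2\|P\|_\infty/N$. Hence $\|P\|_\infty\le9\zeta/7+\|P\|_\infty/4$. So $\|P\|_\infty\le12\zeta/7$, and the records differ by at most $2\zeta$.

For $T=\infty$, Proposition 9 gives a time $T_*$, polynomial in $n/(\eta\zeta\delta_{\min})$, after which each trajectory moves by at most $\zeta/2$. Use the schedule for $T_*$, which contains $T_*$. ∎

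*Remark.* The convex relaxation in [1] uses the constraints

$$\sum_{j\in\mathcal V_S}\beta'_{ij}p_j(t)\le n\big[1-(1-q_i(p(t)))^{1/n}\big].$$

For any $B'\ge0$ with row sums at most $1$, both sides are $C$-Lipschitz in $p(t)$ for the maximum norm. By (2) with $\nu=1$, the constraints at $O(\zeta^{-1}\log(2n/\eta)\log(2T))$ geometrically spaced times imply all the others up to slack $\zeta$.

The data saturate even when the network is far from being identified.

**Corollary 11.** *Fix an initial state and a graph with $e$ edges. Give each edge one of two prescribed weights, independently and with equal probability. Suppose Assumption 1 holds for every choice, and let $\zeta\in(0,1/2]$. There are measurement errors of size at most $2\zeta$ under which any estimator, given all nodes on $[0,T]$, recovers an expected fraction of the weights of at most*

$$\frac12+C\sqrt{\frac{nL^4\log^3(1/\zeta)}{e}} .$$

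*Proof.* Let $Y$ consist of the samples on $\mathcal T$, rounded down to multiples of $\zeta$. For each value of $Y$, fix one network producing it and report that network's trajectory. By Theorem 10, the errors are at most $2\zeta$.

The report is a function of $Y$, whose entropy is at most $n|\mathcal T|\log(2/\zeta)$. By independence, this bounds the sum of the mutual informations $I_a$ between $Y$ and the weights of the edges $a$. Pinsker's inequality bounds the success probability on edge $a$ by $1/2+\sqrt{I_a/2}$. Average over the edges and use concavity. ∎

## IV. Examples

### A. Sharpness of the Speed Limit

Take two nodes with recovery rate $\delta\le1/8$, contact rate $2\delta$ and initial prevalence $\eta<1/8$. Their common prevalence obeys $p\mapsto p+\delta p(1-2p)$. It first reaches $1/8$ at a time $t\ge\delta^{-1}\log(1/(8\eta))$, and is then at most $1/4$. Its relative increase at that time is at least

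$$\frac\delta2\ge\frac{1}{2t}\log\frac1{8\eta}.$$

Thus the order $t^{-1}\log(1/\eta)$ in Theorem 6 is attained at arbitrarily late times.

### B. Directed Networks

**Proposition 12.** *Allow arbitrary directed networks with weighted in-degrees at most $1/4$. Let $\delta_i=1/8$, $p_i(0)=1/2$ and $T=25n$. There is an absolute constant $c>0$ such that, for all large $n$:*

*(a) for some network, $[p(0)\ \cdots\ p(T)]$ has at least $cn$ singular values exceeding $c$;*

*(b) for every $\mathcal T\subseteq[0,T]$ with $|\mathcal T|\le cn$, there is an instance with one sensor for which $\rho_{\rm wor}(\mathcal T,0.1)=9/8$ and $\rho_{\rm wor}([0,T],0.2)=7/8$.*

*Proof.* Take the path with $\beta_{k,k-1}=1/4$, and put $p_0\equiv0$. Since $p(1)\le p(0)$, the trajectory is nonincreasing. Thus

$$D_{kt}:=p_k(t)-p_k(t+1)=\tfrac18\big[p_k-p_{k-1}-p_{k-1}(1-2p_k)\big](t)\ge0 .$$

This gives $\sum_kD_{kt}\le1/16$ and $p_k(1-2p_k)\le2(p_k-p_{k-1})$. Summing the latter over $k$ shows that at most 12 nodes have prevalence in $[0.1,0.4]$ at any time.

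By induction, $p_k(t)\le4^k(15/16)^t$, so every node crosses this band before time $T$. Let $I_k$ be the nonempty interval of times that node $k$ spends in it. Then $\sum_k|I_k|\le300n$, so at least half of the nodes have $|I_k|\le600$.

(a) Each of these nodes loses at least $0.3$ in at most 601 steps, so $\|D\|_F^2\ge cn$. The row and column sums of $D$ are at most $1$, so $\|D\|_2\le1$. Hence a constant fraction of the singular values of $D$ exceed a positive constant. Differencing in time has norm at most $2$, which proves (a).

(b) Each short interval meets boundedly many others. Thus $\Omega(n)$ of the intervals with $k\le n-2$ are pairwise disjoint. For small $c$, two of them, $I_k$ and $I_{k'}$, lie in the same gap of $\mathcal T$. The records $p_k$ and $p_{k'}$ differ by less than $0.1$ on $\mathcal T$. At the start of the later interval they differ by more than $0.4-1/16-0.1>0.2$.

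Let the prior consist of two networks, both with the stated initial condition. The true one is a path of $k$ nodes ending at the sensor. The other is a path of $k'$ nodes ending at the sensor, together with a separate two-cycle of weight $1/4$. All remaining nodes are isolated. With zero budget, their spectral radii are $7/8$ and $9/8$. The full record excludes the second network, while the samples do not. ∎

Adding sufficiently weak edges makes these networks strongly connected and changes the quantities above arbitrarily little.

## V. Conclusions

Under Assumption 1, the number of snapshots of one outbreak that matter for robust allocation is polylogarithmic in the network size, the horizon, $1/\eta$ and the inverse tolerance. This gives a general form of the saturation reported in [1] and of the low SIS rank reported in [6], [7]. The directed path shows that symmetry cannot simply be dropped.

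The informative snapshots are spread over the whole horizon and need not be the earliest ones. We do not claim that the saturated value equals the optimum under full knowledge. Our constants are not meant to predict the behavior of the 100-node simulation in [1], and we have not optimized the exponent of $L$.

## Appendix

### A. A Spectral Estimate

**Lemma 13.** *Let $A\ge0$ be self-adjoint for a diagonally weighted inner product, with $A_{ii}\ge\kappa'>0$ and $\rho(A)\le\varrho$. Suppose $v\ge0$, and that $v_i>0$ and $(Av)_i\le v_i/(1+\theta)$ for all $i$ in a set $G$, where $\theta>0$. If $\Pi$ is the coordinate projection onto $G$, then*

$$\|\Pi A\|^2\le\varrho^2-2\kappa'\Big(\varrho-\frac1{1+\theta}\Big),$$

*provided $G$ is nonempty.*

*Proof.* The matrix $A-\kappa'I$ is nonnegative and has spectral radius at most $\varrho-\kappa'$. So the spectrum of $A$ lies in $[2\kappa'-\varrho,\varrho]$. On this interval, $\lambda^2\le\varrho^2-2\kappa'\varrho+2\kappa'\lambda$. Now use $\|\Pi A\|^2=\|\Pi A^2\Pi\|$ and $\rho(A_{GG})\le1/(1+\theta)$. ∎

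In both applications below, the case of empty $G$ is trivial.

### B. Proof of Theorem 6

Put $\ell=\log(2/\eta)$. For $\Lambda\in[0,1]$, we treat the two choices

$$\psi(t)=\Big(\frac{p(t-1)}{p(t)}-1-\Lambda\Big)_+\qquad\text{and}\qquad\psi(t)=\Big(\frac{p(t+1)}{p(t)}-1-\Lambda\Big)_+ ,$$

which measure excess decline and excess growth. Fix $t\ge C\ell$, so that Lemma 5 applies. Unmarked quantities are evaluated at time $t$, and hatted ones at time $t+1$. Norms refer to $\langle\cdot,\cdot\rangle_{p(t)}$. By Lemma 4, $\|A\|\le\varrho:=e^{\ell/t}$.

*Step 1: Absorbing the change of inner product.* For either choice, Lemma 2(c) gives $\hat p\hat\psi\le J(p\psi)$. Let $\mu=Jp/\hat p$, and let $K_{ij}=A_{ij}p_j/\hat p_i$, which is a stochastic matrix. Hölder's inequality and $J\le A$ give

$$\hat\psi^{\,r}\le\mu^{r-1}K(\psi^r)\qquad(r\ge1). \tag{3}$$

By Lemmas 2 and 5,

$$\mu_i\le1-\frac{p_iq_i}{\hat p_i}\le e^{-cx_i},\qquad\frac1{\hat b_i}\le\frac1{1-\hat x_i}\le e^{Cx_i}.$$

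We can therefore fix an integer $m\ge2$, depending only on $\kappa$, such that

$$\mu_i^{4(m-1)}/\hat b_i\le1\le1/b_i . \tag{4}$$

Define $S=\sum_ip_i^2\psi_i^{4m}/b_i$.

*Step 2: Decline.* Let $u=p\psi^{2m}$, so that $S=\|u\|^2$. On the support $G$ of $\hat\psi$, we have $Ap=\hat p\le p/(1+\Lambda)$. By (3), (4) and Lemma 13,

$$\hat S\le\|\Pi Au\|^2\le\Big[\varrho^2-2\kappa\Big(\varrho-\frac1{1+\Lambda}\Big)\Big]S. \tag{5}$$

*Step 3: Growth.* Let $f=\psi^m$ and $g=pf^2$, so that $S=\|g\|^2$. Put $V=Ag-\hat p(Kf)^2$. Then $V_i/\hat p_i$ is the variance of $f$ under the $i$th row of $K$. Hence $0\le V\le Ag$, and by Lemma 5,

$$V_i\ge\hat p_iK_{ii}\sum_jK_{ij}(f_i-f_j)^2\ge c\sum_jA_{ij}p_j(f_i-f_j)^2 .$$

From (3) and (4),

$$\hat S\le\|Ag-V\|^2\le\|Ag\|^2-\langle V,Ag\rangle .$$

The numbers $w_{ij}=A_{ij}p_ip_j/b_i$ are symmetric. Use $Ag\ge\kappa g$ and symmetrize, as in the Stroock–Varopoulos inequality [15]:

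$$\langle V,Ag\rangle\ge c\sum_{i,j}w_{ij}f_i^2(f_i-f_j)^2\ge\frac c4\sum_{i,j}w_{ij}(f_i^2-f_j^2)^2=\frac c2\Big(\sum_i\frac{\hat p_i}{p_i}\frac{g_i^2}{b_i}-\langle g,Ag\rangle\Big).$$

On the support of $g$, we have $\hat p_i/p_i\ge1+\Lambda$. Thus

$$\hat S\le\big[\varrho^2-c(1+\Lambda-\varrho)\big]S. \tag{6}$$

*Step 4: Iteration.* Write $U(t,\Lambda)=S^{1/(4m)}$. In both cases, (5) and (6) give

$$U(t+1,\Lambda)\le e^{-c\Lambda}U(t,\Lambda)\qquad\text{whenever }C_1\ell/t\le\Lambda\le1. \tag{7}$$

Choose $C_2\ge C_1$ large, and let $t_0=\lceil C_2\ell\rceil$. For $s\ge t_0$ and $t\in\{2s,2s+1\}$, apply (7) from $s$ to $t$ with $\Lambda=C_2\ell/s$. Minkowski's inequality gives

$$U(t,0)\le U(t,\Lambda)+Cn\Lambda\le\tfrac18U(s,0)+Cn\ell/s .$$

Lemma 5 gives $U(t,0)\le Cn$ for $t_0\le t<2t_0$. By induction, $U(t,0)\le Cn\ell/t$ for all $t\ge t_0$.

Finally, let $t\ge2t_0$ and $\Lambda=C_3t^{-1}\log(2n/(\eta p_i(t)))$, with $C_3$ large. If $\Lambda>1$, the theorem follows from Lemma 5. Otherwise apply (7) from $\lfloor t/2\rfloor$ to $t$:

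$$\psi_i(t)\le\frac{U(t,\Lambda)}{p_i(t)}\le\frac{Cn\ell\,e^{-c\Lambda t/2}}{t\,p_i(t)}\le\frac{C\ell}t .$$

Both ratios in the theorem are therefore at most $1+\Lambda+C\ell/t$. ∎

### C. Proof of Theorem 7

We freeze the coefficients on a short window and show that the damping caused by the nonlinearity dominates the nonlinear remainder. We then estimate differences of increasing order on shrinking windows, in the manner of [16].

*Step 1: The window.* In this proof, set

$$L=\log(2nt/\eta),\qquad\nu=\frac1{nt^2},\qquad\Lambda=\frac{C_4L}t,\qquad\tau=\lfloor c_1/\Lambda\rfloor .$$

Here $C_4$ is large, and $c_1\le1/4$ will be chosen last. If $k>\tau$, then $kL/t\ge c_1/C_4$, and the theorem follows from $|\nabla^kp_i|\le2^k$. So assume $1\le k\le\tau$. Then $\Lambda\le1/4$ and $\tau\le t/2$. The constants below do not depend on $c_1$ until it is chosen.

By (2) and Lemma 4, for $t/2\le s\le t$,

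$$|p(s+1)-p(s)|\le\Lambda(p(s)+\nu),\qquad\rho(A(p(s)))\le1+\Lambda/2. \tag{8}$$

Let $p^\circ=p(t-\tau)$, and evaluate $A,J,b,x,q$ and the inner product at $p^\circ$. Put $P=A/(1+\Lambda)$ and

$$h=p^\circ+\nu\sum_{s\ge0}P^s\mathbf 1 .$$

Since $\|P\|\le1-\Lambda/4$, the entries of $h-p^\circ$ are at most $C\nu\sqrt n/\Lambda\le\Lambda$. Together with (8), this gives

$$p^\circ+\nu\le h\le p^\circ+\Lambda,\qquad Ah\le(1+\Lambda)h. \tag{9}$$

For $0\le s\le\tau$, define $z(s)=p(t-\tau+s)-p^\circ$ and $g(s)=F(p^\circ+z(s))-p^\circ-Jz(s)$. Then

$$z(s+1)=Jz(s)+g(s),\qquad|z(s)|\le((1+\Lambda)^s-1)h\le2c_1h .$$

*Step 2: Two linear estimates.* Let $a=(A-J)h+\Lambda h$. By (9), $a\le(I-J)h+2\Lambda h$. Telescoping yields

$$\sum_{s<\tau}J^sa\le h+2c_1e^{c_1}h\le2h. \tag{10}$$

For a matrix $X$, write $\Gamma_0^X=I$ and $\Gamma_s^X=X^s-X^{s-1}$ for $s\ge1$. We claim that

$$\sum_{s\le\tau}|\Gamma_s^J|\,h\le CL^2h. \tag{11}$$

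Fix $i$ and $\theta\in(0,1]$. Let $v(s)$ be the $i$th column of $P^s$, and let $u(s)=(v(s)-(1+\theta)v(s+1))_+$. Then $u(s+1)\le Pu(s)$. Apply Lemma 13 to $P$, the vector $v(s+1)$ and the support of $u(s+1)$, with $\varrho=1$. By induction, $\|u(s)\|\le Ce^{-c\theta s}$.

Self-adjointness gives $(P^s)_{ij}=(b_i/b_j)v_j(s)$. Also $(P^{s+1}-P^s)h\le0$. Hence

$$\big(|P^{s+1}-P^s|h\big)_i\le2\big((P^s-P^{s+1})_+h\big)_i\le2\theta h_i+Cne^{-c\theta s}.$$

For $CL\le s\le\tau$, take $\theta=CL/s$ and use $h_i\ge\nu$. For smaller $s$, use the trivial bound $2h_i$. In both cases the left side is at most $CLh_i/(s+1)$. Since

$$A^{s+1}-A^s=(1+\Lambda)^s\big(P^{s+1}-P^s+\Lambda P^{s+1}\big),$$

summation gives $\sum_{s\le\tau}|\Gamma_s^A|h\le CL^2h$. Finally, Duhamel's formula gives

$$\Gamma_s^J=\Gamma_s^A-\sum_{r+j=s-1}J^r(A-J)\Gamma_j^A .$$

As $A-J\ge0$ and $(A-J)h\le a$, estimate (10) proves (11).

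*Step 3: The nonlinear remainder.* As a polynomial in $z$, the function $g_i$ has no linear term. Its constant term is at most $\Lambda h_i\le a_i$ in absolute value.

Let $\sigma_r$ be the $r$th elementary symmetric polynomial in $(\beta_{ij}h_j)_j$, and define $\sigma_r^\circ$ likewise from $p^\circ$. Recall that $F_i=1-\delta_ip_i-(1-p_i)\prod_j(1-\beta_{ij}p_j)$. For $r\ge2$, take the part of $g_i$ of degree $r$, replace its coefficients by their absolute values, and evaluate it at $h$. Since $\sigma_1\le2$, the result is at most

$$\sigma_r+h_i\sigma_{r-1}\le2^{r-2}(\sigma_2+h_i\sigma_1).$$

By (9), $\sigma_1\le Ch_i$, $\sigma_1\le x_i+\Lambda$ and $\sigma_2\le\sigma_2^\circ+\Lambda\sigma_1$. Therefore

$$\sigma_2+h_i\sigma_1\le\sigma_2^\circ+p_i^\circ x_i+C\Lambda h_i .$$

Let $X$ count the successes in independent trials with probabilities $\beta_{ij}p_j^\circ$. The formulas for $A$ and $J$ give

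$$((A-J)p^\circ)_i=\Pr(X\ge2)+p_i^\circ\Pr(X=1)\ge\kappa\max\{\sigma_2^\circ,\ p_i^\circ x_i\}.$$

It follows that

$$\sigma_r+h_i\sigma_{r-1}\le C^ra_i\qquad(r\ge2). \tag{12}$$

For a scalar sequence $f$ on $[0,\tau]$ and $0\le j\le\tau$, define

$$[f]_j=\max_{j\le s\le\tau}\binom sj|\nabla^jf(s)| .$$

We have the Leibniz rule $\nabla^j(ff')(s)=\sum_l\binom jl\nabla^lf(s)\nabla^{j-l}f'(s-l)$ and the identity $\binom sj\binom jl=\binom sl\binom{s-l}{j-l}$. Together they give $[ff']_j\le\sum_l[f]_l[f']_{j-l}$. Set

$$Z_j=\max_i\frac{[z_i]_j}{h_i},\qquad E_j=\max_i\frac{[g_i]_j}{a_i},\qquad Z(y)=\sum_{j=0}^\tau Z_jy^j .$$

By (12), $E_j$ is at most the coefficient of $y^j$ in

$$1+\sum_{r=2}^{n}(CZ(y))^r. \tag{13}$$

*Step 4: Gaining one difference.* We claim that

$$Z_j\le C\big(E_j+E_{j-1}+L^2Z_{j-1}\big)\qquad(1\le j\le\tau). \tag{14}$$

Fix $s\in[j,\tau]$. If $s<4j$, the triangle inequality gives $\binom sj|\nabla^jz(s)|\le(2s/j)Z_{j-1}h$, which suffices.

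Otherwise put $N=\lfloor s/(2j)\rfloor\ge2$, $Y=\nabla^{j-1}z$ and $G=\nabla^{j-1}g$. Let $\chi$ vanish up to $s-N$, increase linearly to $1$ at $s-1$, and equal $1$ afterwards. Then

$$(\chi Y)(r+1)=J(\chi Y)(r)+(\chi G)(r)+W(r),\qquad W(r)=\nabla\chi(r+1)\,Y(r+1).$$

Solving this recursion and taking a difference, we obtain

$$\nabla Y(s)=\sum_{r<N}J^r\,\nabla(\chi G)(s-1-r)+\sum_{r<N}\Gamma_r^J\,W(s-1-r).$$

By (10) and (11),

$$\frac{|\nabla Y_i(s)|}{h_i}\le C\max\frac{|\nabla G|}a+\frac CN\max\frac{|G|}a+\frac{CL^2}N\max\frac{|Y|}h ,$$

where the maxima run over all nodes and the times in $[s-N,s]$. For such a time $s'$ and $l\le j$,

$$\binom{s'}l\Big/\binom sl\ge1-\frac{jN}{s-j}\ge\frac13 .$$

Also $\binom sj\le4N\binom s{j-1}$. Multiplying by $\binom sj$ proves (14).

*Step 5: Conclusion.* Multiply (14) by $y^j$, sum over $j$, and use (13). There are constants $c_2$ and $C_5\ge1$ such that, if $0\le y\le1$ and $Z(y)\le c_2$, then

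$$Z(y)\le2c_1+C_5Z(y)^2+C_5L^2y .$$

Choose $z_*=\min\{c_2,1/(4C_5)\}$, $c_1=z_*/8$ and $y_*=z_*/(4C_5L^2)$. Then $Z(0)\le z_*/4$. The equality $Z(y)=z_*$ is impossible for $y\le y_*$, since it would imply $z_*\le3z_*/4$. By continuity, $Z(y_*)<z_*\le1/4$.

Since $h\le2$, we conclude that

$$\binom\tau k\|\nabla^kp(t)\|_\infty\le2Z_k\le y_*^{-k}.$$

The bounds $\binom\tau k\ge(\tau/k)^k$, $\tau\ge ct/L$ and $y_*\ge c/L^2$ complete the proof. ∎
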